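# The Pass Complexity of Exact ℓ₁ Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When a regression problem is too large for memory, its cost is measured in passes over the data. Consider an $m\times n$ problem with $L$-bit entries and $S\le m$ bits of memory, where $S$ exceeds a suitable polynomial in $n$ and $L$, and put $R=\log m/\log S$. Least squares can be solved exactly in one pass, and $\ell_\infty$ regression in $O(nR)$ passes. We show that $\ell_1$ regression behaves very differently.

For every fixed $n$ and $L\ge\log^n m$, an exact solution takes $\Theta(R^n)$ passes. A $(1+\epsilon)$-approximate solution with $\epsilon\le 1/m$ takes $\Theta(\min\{\log(1/\epsilon)/\log S,\ R^n\})$ passes. For growing $n$, we give an exact algorithm that makes $(n\log m)^{O(R)}$ passes, at the price of computation exponential in $\mathrm{poly}(n)$. Its exponent is optimal up to a constant factor when $R\ge200$, $n\ge\log^2m$ and $L\ge n^R$. No exact algorithm with memory $\mathrm{poly}(n,L)$ makes only $\mathrm{poly}(n,\log m)$ passes. The lower bounds hold for all randomized streaming algorithms, and for MapReduce algorithms in which machines send $S$-bit summaries to a driver.

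## 1 Introduction

Meng and Mahoney (2013) argued that passes are the scarce resource in large-scale robust regression. They combined conditioning, sampling and a cutting-plane method with many queries per pass, and asked how such queries could be chosen to guarantee faster convergence. Behind this lies a more basic question: how many passes does $\ell_1$ regression need, if each pass may collect any small summary of the data?

The pass count of a cutting-plane method grows with $\log(1/\epsilon)$. For linear programs with few variables, Clarkson's algorithm removes this factor and uses a number of passes linear in the dimension. One might expect the same for $\ell_1$ regression. We prove that this is impossible, and we determine the correct bound in every fixed dimension.

### 1.1 Passes, Memory and MapReduce

The input has at most $m$ rows $(a_i,b_i)\in\mathbb Z^{n+1}$, with entries of at most $L$ bits. Throughout, $m\ge\max\{n,4\}$, $L\ge\log m$, and logarithms are binary. Let
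$$f(x)=\|Ax-b\|_1,\qquad f^*=\min_x f(x).$$
The goal is a point $\hat x$ with $f(\hat x)\le(1+\epsilon)f^*$. The case $\epsilon=0$ is the exact problem.

A *streaming algorithm* reads the rows in a fixed, adversarial order and has $S$ bits of memory. Its running time is unrestricted. We write $P$ for the least number of passes with which a randomized algorithm succeeds with probability $2/3$ on every input, and we put
$$R=\log m/\log S .$$

Our lower bound holds in the stronger *board model*. The rows are split among machines with unlimited private memory. In each round the machines speak in a given order, and each writes at most $S$ bits on a public board. The output is computed from the board.

This model simulates a streaming pass, since each machine can write the memory state. It also simulates a MapReduce pass in which mappers report to a driver and the driver broadcasts anything it likes. It does not cover jobs that reshuffle the whole data set. Our algorithms are streaming algorithms whose passes collect only sums, largest items and random samples, so they can also be run with mappers and combiners.

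### 1.2 Our Main Results

**Theorem 1 (lower bound).** *Let $n,k,S\ge1$ and $1\le T\le\binom{n+k}{n}-1$ be integers, and let $B$ be the least power of two with $B\ge(16TS)^{10}$. There is a distribution on $\ell_1$ regression instances with $n$ columns, at most $B^{k+1}$ rows and entries of at most $20nT\log B$ bits, split among $2(T+1)$ machines, with the following property. Every board protocol with $S$-bit messages and fewer than $T$ rounds finds a $(1+B^{-14nT})$-approximate solution with probability less than $1/10$.*

**Theorem 2 (fixed dimension).** *For every $n$ there is a constant $c$ such that the following holds. If $0\le\epsilon\le1/m$, $L\ge\min\{\log(1/\epsilon),\log^n m\}$ and $L^c\le S\le m$, then*
$$P=\Theta\!\left(\min\left\{\frac{\log(1/\epsilon)}{\log S},\ \Big(\frac{\log m}{\log S}\Big)^{n}\right\}\right),$$
*with constants depending only on $n$.*

The first term is attained by a cutting-plane method with many queries per pass, and the second by Megiddo's prune-and-search. In this range, the better of the two is optimal among all algorithms.

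**Theorem 3 (growing dimension).** *There is an absolute constant $c$ such that, if $(nL)^c\le S\le m$, exact $\ell_1$ regression has $P\le(n\log m)^{O(R)}$. If also $R\ge200$, $n\ge\log^2m$ and $L\ge n^R$, then $P=n^{\Theta(R)}$.*

**Corollary 4.** *For every constant $c$, an exact algorithm with memory $(nL)^c$ needs $2^{\Omega(n)}$ passes on some instances with $\log m=O(n^2)$. In particular, it cannot always finish in $\mathrm{poly}(n,\log m)$ passes.*

The hard instances have long entries. This is unavoidable, because cutting-plane methods solve the problem exactly in $\mathrm{poly}(n)\,L$ passes.

| exact problem | passes | source |
|---|---|---|
| $\ell_2$ regression | $1$ | normal equations |
| $\ell_\infty$ regression, linear programming | $O(nR)$ | Clarkson (1995), Assadi et al. (2019) |
| $\ell_1$ regression, fixed $n$ | $\Theta(R^n)$ | Theorem 2 |
| $\ell_1$ regression, large $n$ | $n^{\Theta(R)}$ | Theorem 3 |

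*Table 1. Pass counts. The last two rows are under the hypotheses of their theorems.*

### 1.3 Prior Related Work

Megiddo (1984) solved fixed-dimensional linear programs by prune-and-search, and Zemel (1984) adapted the method to $\ell_1$ regression. Its streaming and parallel descendants have the dimension in the exponent (Chan & Chen, 2007; Cslovjecsek et al., 2021). For linear programming, Assadi, Karpov and Zhang (2019) removed this dependence by using the algorithm of Clarkson (1995). Their result does not apply to $\ell_1$ regression, whose usual linear program has $m+n$ variables.

The closest lower bounds we know concern selection (Munro & Paterson, 1980; Guha & McGregor, 2008) and planar linear programming (Assadi et al., 2019). They give about $\Omega(R)$ passes and do not grow with the dimension. Vempala, Wang and Woodruff (2020) study the total communication of regression.

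Interior-point methods give $\tilde O(\sqrt n\log(1/\epsilon))$ passes for linear programs (Liu et al., 2023) and for capacitated flows (van den Brand et al., 2026). For $1<p<2$, high-accuracy $\ell_p$ regression reduces to polylogarithmically many small instances (Jambulapati et al., 2024). All of these bounds depend on the precision.

Our lower bound borrows pointer chasing from Nisan and Wigderson (1993), nested instances from Guha and McGregor and from Assadi et al., and the hidden correlated coordinate from set disjointness (Bar-Yossef et al., 2004). Widely separated scales were used against interior-point methods by Allamigeon et al. (2018). The new ingredient is a way to reuse the same $n$ dimensions for $\binom{n+k}{n}-1$ pointers.

The algorithm of Theorem 3 builds on the sign guessing of Portnoy and Koenker (1997), the use of simplices as implicit constraints (Chan, 2004), and the uniform-sampling argument of Cohen et al. (2015).

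## 2 Background and Overview

Write $r_i(x)=a_i^Tx-b_i$. A row *meets* a set if $r_i$ vanishes somewhere on it. We use three standard facts about sampling.

**(F1)** (Haussler & Welzl, 1987.) In a range space of VC dimension $d$, with probability at least $9/10$, $O(d)$ independent samples hit every range of measure greater than $1/100$.

**(F2)** (Massart, 1990.) The empirical distribution function of $Z$ independent copies of a real random variable is uniformly within $\alpha$ of the true one, except with probability $2e^{-2Z\alpha^2}$.

**(F3)** Take $N\le m$ hyperplanes and a cube in $\mathbb R^n$, and sample $s=O(n^2\rho\log m)$ of the hyperplanes uniformly. Consider the simplices spanned by vertices of the arrangement of all $N$ hyperplanes and the cube's facets. With probability $1-m^{-C}$, for any desired constant $C$, each simplex whose interior avoids the sample has its interior met by at most $N/\rho$ hyperplanes. Indeed, the failure probability is at most $(m+2n)^{n(n+1)}(1-1/\rho)^s$.

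The lower bound works as follows. A problem in $n-1$ dimensions selects one of $B$ clusters of rows. The selected cluster holds a new $n$-dimensional problem, placed inside the tiny region where the first problem is optimal. This gives Pascal's recurrence.

The danger is that the position of the second problem reveals the solution of the first. To prevent this, each machine receives only parallel rows, with offsets masked by noise. No single machine can tell the true cluster from the others, and comparing all clusters across machines takes too much communication.

## 3 The Lower Bound

This section proves Theorem 1. Put $\eta=B^{-2}$ and $\delta=B^{-4}$.

### 3.1 A Tree of Coordinate Systems

There are $\binom{n+k}{n}$ sequences $n\ge j_1\ge\dots\ge j_h\ge1$ with $0\le h\le k$. They form a tree under the prefix relation $\preceq$. List them lexicographically, which is a preorder traversal. Keep the first $T+1$ and name them $0,1,\dots,T$.

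For a node $v$, let $|v|$ be its length, $v^-$ its parent and $j(v)$ its last entry, with $j(0)=n$. Let $\mathrm{path}(w)=\{v\ne0:v\preceq w\}$. In a preorder, $(w+1)^-\preceq w$. We also have
$$\sum_{v=1}^T(v-v^-)\le nT. \tag{1}$$
To see this, note that $v-v^--1$ counts the nodes in the subtrees of the earlier siblings of $v$. A node $(j_1,\dots,j_h)$ is counted at most $\sum_i(j_{i-1}-j_i)\le n-1$ times, where $j_0=n$.

Let $M_j$ be the $n\times n$ matrix whose $l$-th row is $(1-\eta)e_j+\eta e_l$ for $l<j$, and $e_l$ for $l\ge j$. Its inverse is an integer matrix with $\|M_j^{-1}\|_{\infty\to\infty}\le2/\eta$, and it preserves the span of $e_1,\dots,e_j$. Put $Z_0=I$ and, for $v\ge1$,
$$Z_v=M_{j(v)}Z_{v^-},\qquad \lambda_v=\delta^{v^-},\qquad x_v=\lambda_vZ_{v^-}^{-1}e_{j(v)} .$$
Let $d_w$ be row $j(w)$ of $Z_w$. It is a probability vector.

For $0\le w\le T$ and $1\le v\le T$, define
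$$t_w(v)=\begin{cases}\lambda_v& v\in\mathrm{path}(w),\\ \eta\lambda_{v'}& v<w,\ v\notin\mathrm{path}(w),\\ \delta^w& v>w,\end{cases}$$
where $v'$ is the first node of $\mathrm{path}(w)$ after $v$. Define the seminorm $\|d\|_{(w)}=\max_v|d^Tx_v|/t_w(v)$.

**Lemma 5.** *We have $\|d_w\|_{(w)}\le1$, and $d_w^Tx_v\ge(1-\eta)\lambda_v$ for $v\in\mathrm{path}(w)$. If $u\preceq w$, then for every $d$,*
$$\|d\|_{(u)}\le\|d\|_{(w)}\le\delta^{u-w}\|d\|_{(u)}. \tag{2}$$

*Proof.* For every $u\preceq w$, the vector $d_w$ is a convex combination of the first $j(u)$ rows of $Z_u$.

Let $u$ be a proper ancestor of $v$, let $c$ be the child of $u$ with $c\preceq v$, and put $h=|v^-|-|u|$. The vector $Z_ux_v$ arises from $\lambda_ve_{j(v)}$ by applying $h$ matrices $M_j^{-1}$, with $j$ nondecreasing and at most $j(c)$. So it is supported on the first $j(c)$ coordinates. Since $v^-\ge u+h$,
$$\|Z_ux_v\|_\infty\le\delta^{v^-}(2/\eta)^h\le\delta^u. \tag{3}$$

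*Case $v\in\mathrm{path}(w)$.* The first $j(v)$ entries of $Z_vx_v=\lambda_vM_{j(v)}e_{j(v)}$ lie in $[(1-\eta)\lambda_v,\lambda_v]$. Hence so does $d_w^Tx_v$.

*Case $v<w$, off the path.* Let $u$ be the parent of $v'$. Then $v$ lies in the subtree of an earlier sibling of $v'$, so entry $j(v')$ of $Z_ux_v$ is zero. By (3), the first $j(v')$ entries of $Z_{v'}x_v$ have absolute value at most $\eta\delta^u=\eta\lambda_{v'}$.

*Case $v>w$.* If $w\preceq v$, apply (3) with $u=w$. Otherwise, let $u$ be the last common ancestor, with children $c'\preceq w$ and $c\preceq v$. Then $j(c')<j(c)$, and $d_w$ is a convex combination of the first $j(c')$ rows of $Z_u$. If $v=c$, this gives $d_w^Tx_v=0$. If not, then $v^-\ge c+h-1\ge w+h$, and the first inequality of (3) gives $|d_w^Tx_v|\le\delta^w$.

Finally, let $u\preceq w$. For $v\le u$ we have $t_w(v)=t_u(v)$. For $v>u$ we have $\delta^w\le t_w(v)\le\delta^u=t_u(v)$. This proves (2). ∎

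Each node $w$ gets a weight $W_w$ and two directions $d_w^\pm$. Start with $W_T=1$ and $d_T^+=d_T^-=d_T$. For $v=T,\dots,1$, put
$$F_v=\sum_{y\succeq v}W_yB^{1+|y|-|v|}(d_y^++d_y^-),\qquad W_{v-1}=\delta^{-(v-v^-)}W_v,$$
$$d_{v-1}^+=d_{v-1},\qquad d_{v-1}^-=d_{v-1}+F_v/W_{v-1}. \tag{4}$$
By (1), $W_w\le B^{4nT}$ for all $w$.

**Lemma 6.** *For $d=d_w^\pm$, we have $\|d\|_{(w)}\le5/4$ and $\|d\|_1\le5/4$. Moreover, $\lambda_v/2\le d^Tx_v\le2\lambda_v$ for $v\in\mathrm{path}(w)$.*

*Proof.* Use downward induction on $w$. Let $v=w+1$ and $u=v^-\preceq w$. For $y\succeq v$, we have $W_y\le\delta^{y-v}W_v$ and $|y|-|v|\le y-v$. By (2) and induction, $\|d_y^\pm\|_{(u)}\le5/4$. Summing a geometric series gives $\|F_v\|_{(u)}\le6BW_v$. By (2) again,
$$\|F_v/W_w\|_{(w)}\le\delta^{u-w}\cdot6B\,\delta^{w+1-u}=6B\delta\le1/4 .$$
The same series gives $\|F_v/W_w\|_1\le1/4$. Now apply Lemma 5. ∎

### 3.2 The Hard Instances

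There is one machine $(w,\pm)$ for each node and sign. Fix a machine and write $d=d_w^\pm$. Let $\mathrm{path}(w)=\{v_1<\dots<v_h\}$ and $\sigma_v=d^Tx_v$.

**Labels.** The machine's private input is a labeling of the complete $B$-ary tree of depth $h$. Each non-root vertex has an *offset* $o$ in $\Gamma=\delta^T\mathbb Z\cap[0,\tfrac12)$. Each leaf also has a *pointer* $\ell\in\{0,\dots,B-1\}$.

**Rows.** A leaf $\alpha\in\{0,\dots,B-1\}^h$ has a position and a slope,
$$y(\alpha)=\sum_{i=1}^h\sigma_{v_i}\big(\alpha_i+o(\alpha_1\dots\alpha_i)\big),\qquad s(\alpha)=W_w\Big(\sum_{i=1}^h\alpha_iB^{1+h-i}\pm\ell(\alpha)\Big),$$
where the sign is that of the machine.

Both increase in the lexicographic order of the leaves. Slopes increase by at least $W_w$. If two leaves first differ at index $i$, their positions differ by at least
$$\sigma_{v_i}/2-B\sum_{i'>i}\sigma_{v_{i'}}\ \ge\ \lambda_{v_i}(1/4-4B\delta)\ \ge\ \lambda_w/5. \tag{5}$$

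Place breakpoints $\beta_0<\dots<\beta_{B^h}$ at $-B^2$, at the midpoints of consecutive positions, and at $B^2$. Give the interval around $y(\alpha)$ the slope $s(\alpha)$. Give the left and right unbounded intervals the slopes $-W_wB^{h+1}$ and $W_wB^{h+1}$. If $\Delta_l>0$ is the jump in slope at $\beta_l$, then
$$\varphi(z)=\tfrac12\sum_l\Delta_l|z-\beta_l|$$
has exactly these slopes. The machine holds the rows $\tfrac12\Delta_l(d,\beta_l)$, and so contributes $\varphi(d^Tx)$ to $f$.

There are at most $2(T+1)(B^k+1)\le B^{k+1}$ rows. By (4), $W_wd\in\eta^T\mathbb Z^n$. Also $x_v\in\delta^T\mathbb Z^n$, and each $\Delta_l$ is a multiple of $W_w$. So all entries are multiples of $B^{-10T}/4$, and their magnitude is at most $B^{4nT+T+3}$. A common rescaling makes them integers of at most $20nT\log B$ bits.

**Planting.** Draw $p_1,\dots,p_{T+1}$ uniformly from $\{0,\dots,B-1\}$ and $\xi_1,\dots,\xi_T$ uniformly from $[0,\frac12)$, all independently. Call this collection $\Theta$, and put
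$$x^*=\sum_{v=1}^T(p_v+\xi_v)x_v .$$
For $v=v_i$, the machine's *true vertex of stage $v$* is $(p_{v_1},\dots,p_{v_i})$. Its *true leaf* is $\alpha^*=(p_{v_1},\dots,p_{v_h})$. Define
$$E_v=\sigma_v^{-1}\sum_{v^-<y<v}(p_y+\xi_y)\,d^Tx_y .$$
By Lemma 6, $|E_v|\le4T/B$. The labels are chosen as follows.

- The true vertex of stage $v$ gets the offset $(\xi_v+E_v)\bmod\frac12$, rounded down to $\Gamma$.
- The true leaf gets the pointer $p_{w+1}$.
- All other labels, on all machines, are independent and uniform.

Let $\mathcal G$ be the event that every $\xi_v$ lies in $[4T/B,\frac12-4T/B)$. It fails with probability at most $16T^2/B$.

**Lemma 7.** *On $\mathcal G$, the point $x^*$ minimizes $f$. From any $(1+B^{-14nT})$-approximate solution, machine $(T,+)$ can then compute a list of three values containing $p_T$.*

*Proof.* On $\mathcal G$, the reduction modulo $\frac12$ has no effect. So for $w\ge1$,
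$$|d^Tx^*-y(\alpha^*)|\le\delta^T\sum_i\sigma_{v_i}+\sum_{v>w}B|d^Tx_v|\le4\delta^T+2TB\delta^w<\lambda_w/10 .$$
By (5), $d^Tx^*$ is interior to the interval of the true leaf. This also holds for $w=0$, because $|d^Tx^*|\le2TB<B^2$. Hence $f$ is differentiable at $x^*$. Collecting the coefficient of each $p_v$ and using (4),
$$\nabla f(x^*)=\sum_{v=1}^Tp_v\big[F_v+W_{v-1}(d_{v-1}^+-d_{v-1}^-)\big]+p_{T+1}(d_T^+-d_T^-)=0 .$$
Thus $x^*$ is optimal, and $f^*\le4(T+1)W_0B^{T+3}\le B^{9nT}$.

Since the gradient vanishes, $f(\hat x)-f^*$ is the sum over machines of the nonnegative terms
$$\varphi(d^T\hat x)-\varphi(d^Tx^*)-s(\alpha^*)\,d^T(\hat x-x^*).$$
Consider machine $(T,+)$. If a whole interval lies between $d^T\hat x$ and the true interval, its term is at least $\lambda_T/5\ge B^{-4T}>B^{-14nT}f^*$. So for an approximate solution, the true interval is the one containing $d^T\hat x$ or one of its two neighbors. The last digit of the true leaf is $p_T$. ∎

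### 3.3 One Pointer per Round

The machines speak in order of decreasing $w$, with $(T,+)$ first.

**Lemma 8.** *Suppose that after $T-1$ rounds, machine $(T,+)$ opens round $T$ by writing three values. They include $p_T$ with probability at most $0.05$.*

*Proof.* By averaging, assume the protocol is deterministic. Pad all messages to $C=S+3\log B$ bits.

For a machine $\mu$, let $\nu_\mu$ be the uniform distribution on its labelings. Given $\Theta$, the machines' inputs are independent, and that of $\mu$ has law $\nu_\mu$ conditioned on its planted labels. We compare this real experiment, $\mathbb P$, with an experiment $\mathbb Q$ in which the labels are planted late.

*The experiment $\mathbb Q$.* Draw $\Theta$. For each machine, maintain the set $X_\mu$ of labelings consistent with its messages so far, and the set $\Lambda_\mu$ of labelings consistent with its labels planted so far. Put $\pi_\mu=\nu_\mu(X_\mu\mid\Lambda_\mu)$. Initially only the pointers of the machines $(0,\pm)$ are planted, and every $\pi_\mu=1$.

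- To speak, $\mu$ draws a fresh labeling from $\nu_\mu(\cdot\mid X_\mu\cap\Lambda_\mu)$ and follows the protocol. If $\pi_\mu=0$, it sends a fixed message.
- In round $q$, once the machines with $w\ge q$ have finished speaking, *stage $q$ is planted*. Each machine with $q\in\mathrm{path}(w)$ restricts $\Lambda_\mu$ by the labels of its true vertex of stage $q$. These include the pointer if $w=q$. Stage $T$ is planted after the final message.

A message multiplies $\pi_\mu$ by the probability of that message. A planting multiplies $\pi_\mu$ by some factor $\theta$. Under $\mathbb P$, the probability of a board given $\Theta$ is the product of the final values $\pi_\mu$. Therefore, whenever no $\pi_\mu$ vanishes,
$$\mathbb P(\text{board}\mid\Theta)=\mathbb Q(\text{board}\mid\Theta)\prod_{\text{plantings}}\theta. \tag{6}$$

*Independence.* Let $\mathcal F_q$ consist of $(p_v,\xi_v)_{v<q}$ and the board just before stage $q$ is planted. Under $\mathbb Q$, the triple $(p_q,\xi_q,p_{q+1})$ is independent of $\mathcal F_q$. Indeed, all labels planted so far are functions of $(p_v,\xi_v)_{v<q}$, except the pointers of the machines $(q-1,\pm)$. Those two machines have not spoken since their pointers were planted.

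*One planting.* Let $\mu$ be a machine with $q\in\mathrm{path}(w)$. Condition on $\mathcal F_q$, which determines $X_\mu$, $\Lambda_\mu$ and $\pi_\mu$, and suppose that $\pi_\mu>0$.

There are $B$ possible true vertices of stage $q$. Their labels are independent and uniform under $\nu_\mu(\cdot\mid\Lambda_\mu)$. After further conditioning on $X_\mu$, the relative entropies of these $B$ labels with respect to the uniform law sum to at most $\ln(1/\pi_\mu)$. By the Pinsker and Cauchy–Schwarz inequalities, their average total variation distance from uniform is at most $\sqrt{\ln(1/\pi_\mu)/(2B)}$.

Given $\mathcal F_q$, the index $p_q$ and the planted label are jointly uniform, because $E_q$ is determined by $\mathcal F_q$. By Bayes' rule, $\theta$ is the conditioned probability of that label divided by its uniform probability. Hence
$$\mathbb E_{\mathbb Q}[(1-\theta)_+\mid\mathcal F_q]\le\sqrt{\ln(1/\pi_\mu)/(2B)}. \tag{7}$$

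*Bad steps.* There are at most $4T^2$ messages and $2T^2$ plantings. Call a message bad if its probability is below $2^{-2C}$. Call a planting bad if $\theta<1-1/(100T^2)$.

Each message is bad with probability at most $2^{-C}\le B^{-3}$. Until the first bad step, $\ln(1/\pi_\mu)\le2CT$ for every $\mu$. For each planting, apply (7) and Markov's inequality on the $\mathcal F_q$-measurable event $\ln(1/\pi_\mu)\le2CT$. This gives
$$\mathbb Q(\text{some step is bad})\le4T^2B^{-3}+200T^4\sqrt{CT/B}\le0.02,$$
since the choice of $B$ ensures $B/C\ge10^9T^9$.

When no step is bad, the product in (6) is at least $0.98$. Under $\mathbb Q$, the final board is independent of $p_T$. So under $\mathbb P$, the list misses $p_T$ with probability at least $0.98\,(1-0.02-3/B)\ge0.95$. ∎

By Lemmas 7 and 8, a protocol with fewer than $T$ rounds succeeds with probability at most $0.05+16T^2/B<1/10$. This proves Theorem 1.

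## 4 Matching Algorithms

### 4.1 Fixed Dimension

The two algorithms in this subsection adapt classical methods to our model. Constants here depend on $n$.

**Lemma 9.** *If $0<\epsilon\le1/m$ and $(L+\log(1/\epsilon))^c\le S\le m$ for a large enough $c$, then $P=O(\log(1/\epsilon)/\log S)$.*

*Proof.* Compute $A^TA$ and $A^Tb$, discard dependent columns, and find the least-squares solution $x_0$. A second pass computes $f_0=f(x_0)\le\sqrt m f^*$. We may assume $f_0>0$.

From an $LDL^T$ factorization, choose a rational matrix $E$ with $\|y\|_2\le\|AEy\|_2\le2\|y\|_2$ for all $y$. Put $g(y)=f(x_0+f_0Ey)/f_0$. This function is $2\sqrt m$-Lipschitz, its minimum is at least $1/\sqrt m$, and it has a minimizer of norm at most 2. So for a power of two $h=\Theta(\epsilon/m)$, some cell $C\subset[-3,3]^n$ of the lattice $h\mathbb Z^n$ consists entirely of $(1+\epsilon)$-approximate solutions.

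Maintain a parallelepiped $\Pi\supseteq C$, starting with $[-3,3]^n$. Divide it into $\rho^n$ equal cells, and in one pass evaluate $g$ and a subgradient at all their centers. Let $K$ be the intersection of $\Pi$ with the resulting open cuts. Unless some center is already an approximate solution, $K\supseteq C$.

Map $\Pi$ to the unit cube. The set $K$ contains no center, so its inradius is at most $\sqrt n/(2\rho)$. Its surface area is at most $2n$. The volume of a convex body is at most the product of these two quantities, so $\mathrm{vol}\,K\le n^{3/2}\,\mathrm{vol}\,\Pi/\rho$.

Choose a simplex $v_0,\dots,v_n$ of maximum volume with vertices in $K\cap h\mathbb Z^n\cap[-3,3]^n$. Replace $\Pi$ by
$$\Big\{v_0+\sum_it_i(v_i-v_0):|t_i|\le1\Big\}.$$
By maximality, this contains all those lattice points, and hence $C$. Its volume is at most $2^nn!\,\mathrm{vol}\,K$.

All numbers have $O(L+\log(1/\epsilon))$ bits, so we can take $\rho=S^{\Omega(1)}$. Each pass then divides the volume by $S^{\Omega(1)}$. The volume cannot fall below $h^n$ before an approximate solution has been queried. Return the best point queried. ∎

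**Lemma 10.** *If $L^c\le S\le m$ for a large enough $c$, the exact problem has $P=O(R^n)$.*

*Proof.* We minimize $f$ on a $d$-dimensional flat described by $O(L)$ bits, by recursion on $d$. The case $d=0$ takes one pass. Otherwise, identify the flat with $\mathbb R^d$. By Cramer's rule, some minimizer $x^*$ is interior to a known cube of side $2^{O(L)}$.

We first recall Megiddo's side test. For a hyperplane $\{h=0\}$ with $O(L)$-bit coefficients, the function $\psi(t)=\min\{f(x):h(x)=t\}$ is convex and piecewise linear, with $O(L)$-bit breakpoints. So it is linear on $[-\theta,0]$ and on $[0,\theta]$ for a known $\theta=2^{-O(L)}$. Three recursive calls compute $\psi(-\theta)$, $\psi(0)$ and $\psi(\theta)$. They either produce a minimizer of $f$ or identify an open side that contains all minimizers.

Initially, all rows that are nonconstant on the flat are *alive*. A phase samples $s=O(\rho\log m)$ alive rows and triangulates their arrangement inside the cube. This takes $O(s^d)$ simplices and no new vertices (Matoušek, 2002). The phase then runs the side tests for all facets of these simplices in parallel.

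Unless a minimizer is found, the tests identify an open simplex containing $x^*$. Rows that do not meet it cease to be alive. By (F3), each phase divides the number of alive rows by at least $\rho$.

When no row is alive, $f$ is affine on the intersection of the stored open simplices. This open set contains $x^*$, so all its points are minimizers. Return the barycenter of $d+1$ affinely independent vertices of its closure, and evaluate $f$ there.

The pass counts satisfy $P_d\le(2+\log_\rho m)(1+P_{d-1})+2$. The memory is $(\rho L)^{O(1)}$, so we can take $\rho=S^{\Omega(1)}$. There are $m^{O(1)}$ uses of (F3), and a union bound covers them all. ∎

### 4.2 Growing Dimension

We now recurse on the number of rows. Constants in this subsection are absolute.

**General position.** We first perturb the input, following Emiris and Canny (1995). Let $U=(n+1)!\,2^{(n+1)L}$. The box $[-U,U]^n$ contains a minimizer. The vertices of the arrangement of the rows and the box facets have denominators at most $U$.

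Put $\kappa=1/(8U^3)$ and $G_0(x)=\sum_l\kappa^lx_l$. On the box, $f+G_0$ has a unique best vertex $x^0$, which minimizes $f$. Every other vertex is worse by at least $\kappa^{n+1}$. Since $f+G_0$ is affine on each cell, any point within $\zeta$ of optimal is within $2U\zeta/\kappa^{n+1}$ of $x^0$ in every coordinate. When this distance is below $1/(2U^2)$, rounding to the nearest fraction with denominator at most $U$ recovers $x^0$.

Now add $\theta(i,i^2,\dots,i^{n+1})$ to row $i$. Every $(n+1)\times(n+1)$ minor becomes an integer polynomial in $\theta$ with a nonzero Vandermonde leading coefficient. For a suitable $\theta=2^{-\mathrm{poly}(n,L)}$, all these minors and all the $a_i$ are nonzero, and $x^0$ is recoverable from the perturbed optimum. So we may assume that at most $n$ rows vanish at any point. All numbers have $\mathrm{poly}(n,L)$ bits.

**The recursive problem.** We seek the lexicographically smallest minimizer $x^*$, on the box, of
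$$F(x)=G(x)+\sum_{i\in I}|r_i(x)| .$$
Here $G$ is a convex piecewise-linear function held in memory, and $I$ is a set of $N$ rows with a stored membership test. Let $\rho$ be a power of two that exceeds a large enough polynomial in $n\log m$. If $N\le10^7n^2\rho^2$, we read $I$ and solve directly.

Otherwise, draw the sample in (F3). A *candidate* is a closed full-dimensional simplex in the box that is spanned by vertices of the arrangement of the sample and the box facets, and whose interior avoids the sample. The candidates cover the box, and there are $2^{O(n^2\log m)}$ of them. Each is met by at most $N/\rho+n(n+1)\le2N/\rho$ rows. Fix a candidate $\Delta^*$ containing $x^*$.

The algorithm deletes candidates over a sequence of iterations. Within an iteration, $\Delta$ denotes a uniformly random surviving candidate.

A row is *undecided* if it meets $\Delta$ with probability greater than $1/2$. There are at most $4N/\rho$ such rows. For each other, *decided*, row, fix a sign $s_i$ such that $s_ir_i>0$ on $\Delta$ with probability at least $1/4$. Let $Y(\Delta)$ be the set of decided rows with $s_ir_i<0$ on $\Delta$.

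Put $q=2(n+1)\rho$ and $\beta=q/N$. A *trial* $J=(\Delta,V,H)$ consists of:

- a random surviving candidate $\Delta$;
- a set $V$ containing each row of $Y(\Delta)$ independently with probability $\beta$;
- an independent set $H\subseteq I$, chosen at rate $1/\rho$ by a pairwise independent hash function.

The *free set* $E(J)$ contains the undecided rows, the rows meeting $\Delta$, and the rows of $H$. It also contains every $i\in Y(\Delta)$ that is not *dominated* by $V$, where domination means that $r_i(x)^2\le\sum_{l\in V}r_l(x)^2$ for all $x$.

We claim that $\mathbb E|E(J)|\le8N/\rho$. A row of $V$ that is not dominated by the rest of $V$ has leverage score above $1/2$ in $V$, so there are at most $2(n+1)$ such rows. Whether $i$ is dominated by $V\setminus\{i\}$ is independent of whether $i\in V$. Hence $Y(\Delta)$ has at most $2(n+1)/\beta=N/\rho$ undominated rows in expectation, which proves the claim.

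**Estimates.** Given a point $x$, put $w_i=|r_i(x)|$, and write $w(\cdot)$ for the total weight of a set of rows. Define
$$X(\Delta)=\{i\in I: r_i(x)r_i(z)<0\text{ for all }z\in\Delta\},\qquad C=\{i\text{ decided}:s_ir_i(x)<0\}.$$
The decided rows of $X(\Delta)$ split into the disjoint sets $X_1=X(\Delta)\cap C$ and $X_2=X(\Delta)\cap Y(\Delta)$.

Let $K=3200\rho$, $\alpha=1/(2qK)$ and $Z=O(\alpha^{-2}n^2\log m)$. Let $C'$ be $C$ without its $K$ heaviest rows. One pass collects those heaviest rows, the total $w(C')$, $Z$ samples from $C'$ drawn proportionally to weight, and $Z$ uniform samples from $I$. Define
$$\hat w_1(\Delta)=w(X_1\setminus C')+w(C')\big(\text{fraction of weighted samples in }X_1-\alpha\big),$$
$$\hat w_2(\Delta)=\max_{\omega\ge0}\Big[\frac NZ\sum_{\text{uniform samples }i\in X_2}\min(w_i,\omega)-\alpha N\omega\Big].$$
Apply (F2), integrate the tail probabilities over $[0,\omega]$, and take a union bound over the candidates. With probability at least $1-m^{-10}$, for all candidates and all $\omega\ge0$,
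$$w(X_1)-2\alpha w(C')\le\hat w_1\le w(X_1),\qquad \sum_{i\in X_2}\min(w_i,\omega)-2\alpha N\omega\le\hat w_2\le w(X_2). \tag{8}$$

> **Algorithm 1. Exact minimization by deleting candidates.**
>
> Repeat the following $O(n^2\log m)$ times, or until no candidate survives.
>
> 1. Draw $Q=O(n\log m)$ trials $J_l=(\Delta_l,V_l,H_l)$, and let $E=\bigcup_lE(J_l)$. Skip the iteration if $\sum_l|V_l|>10Qq$ or $|E|>80QN/\rho$.
> 2. Recursively compute the lexicographically smallest minimizer $x$, and the minimum value $t$, of
> $$M(z)=G(z)+\max_l\sum_{i\in I\setminus E}\mathrm{sign}(r_i|_{\Delta_l})\,r_i(z)+\sum_{i\in E}|r_i(z)| .$$
> 3. Compute $g=(F(x)-t)/2$ and the estimates at $x$. Delete every candidate with $\hat w_1+\hat w_2\ge g$.
>
> Return the iterate for which $(F(x),x)$ is lexicographically smallest.

**Lemma 11.** *If (8) holds and $x\ne x^*$, then $\Delta^*$ is not deleted.*

*Proof.* Let $F_*$ be obtained from $F$ by replacing $|r_i|$ with $\mathrm{sign}(r_i|_{\Delta^*})\,r_i$ for every row that does not meet $\Delta^*$. Then $F_*(x)=F(x)-2w(X(\Delta^*))$. The function $F_*$ is convex and equals $F$ near $x^*$. So $x^*$ is also its lexicographically smallest minimizer.

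If $\Delta^*$ is deleted, then $w(X(\Delta^*))\ge g$, that is, $F_*(x)\le t$. Since $M\le F$,
$$F(x^*)\le F_*(x)\le t\le M(x^*)\le F(x^*).$$
So $x$ minimizes $F_*$, and $x^*$ minimizes $M$. Each of the two points is then lexicographically at most the other, and $x=x^*$. ∎

**Lemma 12.** *With probability at least $7/10$ over the trials, the iteration is not skipped and, provided (8) holds, deletes at least a tenth of the surviving candidates.*

*Proof.* By Markov's inequality, the iteration is skipped with probability at most $2/10$.

*Step 1: a fresh trial.* For a trial $J$, let $M_J$ be obtained from $F$ by linearizing the rows outside $E(J)$ according to their signs on $\Delta$. Then $M_{J_l}\le M$ for every $l$.

The functions $M_J-G$ are affine on each of the at most $(N+1)^n$ closed cells of the arrangement of $I$. So on any $u$ trials, the ranges $\{J:M_J(x)>t\}$, indexed by $(x,t)$, cut out at most $(N+1)^n(u+1)^{n+1}$ subsets. Their VC dimension is therefore $O(n\log m)$.

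No sampled trial lies in the range of the computed pair $(x,t)$. By (F1), except with probability $1/10$, that range has measure at most $1/100$. Equivalently, a fresh trial satisfies
$$\Pr_J\big[w(X(\Delta)\setminus E(J))\ge g\big]\ge0.99. \tag{9}$$
It remains to show that $\hat w_1+\hat w_2\ge w(X(\Delta)\setminus E(J))$ with probability at least $0.13$.

*Step 2: thresholds.* If $|C|\le K$, put $\tau=0$. Otherwise define $\tau>0$ by $\sum_C\min(1,w_i/\tau)=K$. In both cases $w(C')\le K\tau$. Put $\omega_1=100\beta K\tau$, and note that $100\beta K\le1$.

If $|X_2|\le1/(100\beta)$, put $\omega_2=0$. Otherwise define $\omega_2>0$ by $\sum_{X_2}\min(1,w_i/\omega_2)=1/(100\beta)$. Let $\omega=\omega_1+\omega_2$.

Interpret $w_i/0$ as $\infty$. Both $\sum_C\min(1,w_i/\omega_1)$ and $\sum_{X_2}\min(1,w_i/\omega_2)$ are at most $1/(100\beta)$. Given $\Delta$, Markov's inequality shows that with probability at least $0.98$, both sums are below 1 when restricted to $V$.

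Every row of $V$ with positive weight lies in $C\cup X_2$. So in this event $w(V)\le\omega$, and domination gives
$$w_i\le\omega\quad\text{for all } i\in X_2\setminus E(J). \tag{10}$$

*Step 3: the weight removed by $H$.* Each row of $C$ belongs to $X_1$ with probability at least $1/4$. The sum $\sum_{X_1}\min(w_i,\tau)$ therefore has mean at least $K\tau/4$, and it is never more than $K\tau$. So it is at least $K\tau/8$ with probability at least $1/7$ over $\Delta$.

Given such a $\Delta$, Chebyshev's inequality shows that each of the bounds
$$w(X_1\cap H)\ge200\tau,\qquad \sum_{i\in X_2\cap H}\min(w_i,\omega_2)\ge\frac{\omega_2}{200\beta\rho} \tag{11}$$
fails with probability at most $1/100$. The two failure probabilities are at most $32\rho/K$ and $400\beta\rho$.

*Step 4: comparison.* With probability at least $0.96/7>0.13$, both (10) and (11) hold. Then
$$w(X(\Delta)\setminus E(J))\le w(X_1)+\sum_{X_2}\min(w_i,\omega)-200\tau-\frac{\omega_2}{200\beta\rho}.$$
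By (8),
$$\hat w_1+\hat w_2\ge w(X_1)+\sum_{X_2}\min(w_i,\omega)-2\alpha K\tau-2\alpha N(\omega_1+\omega_2).$$
Our parameters give $2\alpha K\tau+2\alpha N\omega_1\le101\tau$ and $2\alpha N\le1/(200\beta\rho)$. So $\hat w_1+\hat w_2\ge w(X(\Delta)\setminus E(J))$, as required. Together with (9), this shows that a random survivor is deleted with probability at least $0.12$. ∎

**Lemma 13.** *If $(nL)^c\le S\le m$ for a large enough absolute constant $c$, the exact problem has $P\le(n\log m)^{O(R)}$.*

*Proof.* Suppose the recursive calls return correct answers. By Lemma 12 and a Chernoff bound, $O(n^2\log m)$ iterations delete every candidate, except with probability $m^{-5}$. By Lemma 11, some iterate then equals $x^*$, and it is returned.

Since $\rho\ge(80Q)^2$, each recursive call has at most $N/\sqrt\rho$ rows. So the depth is $O(\log_\rho m)$. Each iteration makes $O(1)$ passes outside its recursive call, which gives $(n\log m)^{O(\log_\rho m)}$ passes in all. The branching is at most $\sqrt\rho$, so there are $O(m)$ calls, and a union bound covers their failure probabilities.

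Candidates are not stored. We keep the initial sample and, for each iteration, $x$, $g$ and the data defining the estimates, including the signs and decided status of the sampled rows. These determine whether a candidate survives. Probabilities over the survivors are computed by enumeration in polynomial space. The stored trials then give the membership test for $E$.

Each level adds to $G$ a maximum of $Q$ signed sums of rows. Each iterate solves $n$ linear equations formed from such sums, from rows or from box facets. So all numbers keep $\mathrm{poly}(n,L)$ bits, and the total memory is $(\rho nL)^{O(1)}$. We can therefore take $\rho=S^{\Omega(1)}$. ∎

### 4.3 Proofs of the Main Results

We apply Theorem 1 with $T\le S$, in which case $B\le S^{61}$. If $R\ge200$, take $k=\lfloor R/61\rfloor-1\ge R/200$. Then the instances have at most $m$ rows.

*Proof of Theorem 2.* Let $\Phi=\min\{\log(1/\epsilon)/\log S,\ R^n\}$. Lemma 10 gives $P=O(R^n)$. If the first term of $\Phi$ is the smaller, then $\log(1/\epsilon)\le\log^nm$, so $\log(1/\epsilon)\le L$ and Lemma 9 applies.

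For the lower bound, note that $\Phi\log S\le L\le S$. Take $T=\lfloor\gamma\Phi\rfloor$ for a small constant $\gamma=\gamma(n)$. If $T=0$, the bound $P\ge1$ suffices. Otherwise $R\ge200$, and $T\le k^n/n!\le\binom{n+k}{n}-1$. For small $\gamma$ we also have $20nT\log B\le L$ and $\epsilon\le B^{-14nT}$. Theorem 1 gives $P\ge T$. ∎

*Proof of Theorem 3.* Lemma 13 is the upper bound, which is $n^{O(R)}$ when $n\ge\log^2m$. For the lower bound, take $T=\binom{n+k}{n}-1\le(n+1)^k$. Then $T\le L\le S$ and $20nT\log B\le n^{2k+4}\le n^R\le L$. Since $k\le\log m\le\sqrt n$, Theorem 1 gives
$$P\ge T\ge(n/k)^k\ge n^{R/400}.$$ ∎

*Proof of Corollary 4.* Apply Theorem 1 with $k=n$, $T=2^n-1$ and $S=2^{\lceil2cn\rceil}$. Then $\log B=O(n)$, $\log m=O(n^2)$ and $L=O(n^22^n)$. For large $n$, we have $(nL)^c\le S$. ∎

## 5 Conclusion

Minimizing the largest absolute residual exactly takes a number of passes at most linear in the dimension. For sufficiently long entries, minimizing the sum of absolute residuals takes $\Theta(R^n)$ passes in fixed dimension and $n^{\Theta(R)}$ passes in large dimension. The lower bounds carry over to quantile regression at every level, since the check losses of a row and of its negative add up to $|r_i|$.

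Three questions remain open:

- Can the pass bound of Algorithm 1 be achieved in polynomial time? Our implementation enumerates exponentially many candidates.
- Does a random shuffle of the rows make $\mathrm{poly}(n,\log m)$ passes possible? Our instances rely on an adversarial placement.
- Is the pass complexity $\binom{n+R}{n}^{\Theta(1)}$, for long entries, in the intermediate range where $n$ and $R$ are comparable?
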